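\documentclass[12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}

\begin{document}

\title{Small-Support Approximate Correlated Equilibria by Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Babichenko, Barman, and Peretz that finite games have approximate correlated equilibria of polylogarithmic support. Consider an $n$-player game with $m\geq 2$ actions per player and payoffs in $[0,1]$, and let $0<\varepsilon<1$. We show that for every integer $k\geq 160\ln m\,(\ln m+\ln n)/\varepsilon^4$, the uniform distribution over some multiset of $k$ action profiles is an $\varepsilon$-correlated equilibrium. This slightly improves the original bound.

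In the proof, each player samples a small deck of actions from her Nash equilibrium strategy and plays through it repeatedly, reshuffling whenever it runs out. The analysis rests on Hoeffding's lemma. It needs neither a small-support approximate Nash equilibrium nor a concentration inequality for products of empirical distributions.
\end{abstract}

\section{Introduction}

A correlated equilibrium~\cite{Aumann} is a lottery over action profiles such that no player, on learning her own part of the outcome, wishes to play something else. The lottery is easiest to describe and to run when it picks uniformly from a short list. A game with $n$ players and $m$ actions per player has $m^n$ profiles. Nevertheless, Babichenko, Barman, and Peretz~\cite[Theorem 2]{BBP13} proved that if gains of up to $\varepsilon$ are tolerated, then there is such a list of every length
\begin{equation}\label{eq:old}
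k\geq\left\lfloor\frac{264\ln m\,(\ln m+\ln n-\ln\varepsilon+\ln 16)}{\varepsilon^4}\right\rfloor .
\end{equation}

Results of this kind are usually proved by sampling from an exact equilibrium, following Alth\"ofer~\cite{A} and Lipton et al.~\cite{LMM}. For correlated equilibrium, independent samples do not suffice (see Example~\ref{ex:pennies}). The proof in~\cite{BBP13}, which is also the one in the journal paper~\cite{BBP17}, therefore has three steps:
\begin{enumerate}
\item a concentration inequality for the product of the players' empirical distributions~\cite[Lemma 1]{BBP17};
\item from it, an approximate Nash equilibrium in which every player uses few actions~\cite{BP};
\item a sample from this approximate Nash equilibrium.
\end{enumerate}
The first step is the technical core. It can be shortened by a convexity argument from statistics (see~\cite[Section 5]{H} and~\cite{KCJ}), which Bichler and Ghosh~\cite[Lemma 3.1]{BG} recently used to find small-support approximate Nash equilibria of Colonel Blotto games.

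Is it necessary to control the product of the empirical distributions at all? In this paper we show that it is not, and we build the list directly from an exact Nash equilibrium. Every player writes sampled actions on a deck of cards and deals it over and over, with a fresh shuffle for each pass. Within one pass the profiles are independent samples from the equilibrium, so no fixed action is very profitable. A player's own shuffles are independent of her opponents, so seeing her card gives her little advantage over a fixed action. These two observations make up the proof of Theorem~\ref{theo:ce}, which implies~\eqref{eq:old} (see Table~\ref{table:results}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|}
\hline
Construction & Support Size \\
\hline
Via an approximate Nash equilibrium & $O\left(\frac{\log m(\log m+\log n-\log\varepsilon)}{\varepsilon^4}\right)$ \cite{BBP13} \\
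\hline
Shuffled decks & $O\left(\frac{\log m(\log m+\log n)}{\varepsilon^4}\right)$ [Theorem~\ref{theo:ce}] \\
\hline
\end{tabular}
\caption{Upper bounds for $\varepsilon$-correlated equilibrium, with payoffs in $[0,1]$, $m\geq2$, and $0<\varepsilon<1$.}
\label{table:results}
\end{table}

Two ideas come from earlier work. Confining each player to few actions, so that there are few deviations to check, is the idea of~\cite{BBP13}. The fact that profiles stay independent when each coordinate is rearranged separately also underlies~\cite[Section 5]{H} and the inequality of~\cite{BP,BBP17}. Our contribution is to take a few such rearrangements as the equilibrium itself. The probabilistic estimates are standard, and we derive them from Hoeffding's lemma for completeness.

\section{Preliminaries}

The players are $[n]=\{1,\dots,n\}$. Player $i$ has action set $A_i=[m]$ and payoff function $u_i:A\to[0,1]$, where $A=[m]^n$. We write $a_{-i}$ for the profile $a$ without its $i$th coordinate. For an action $j\in A_i$ and a \emph{switching rule} $f:A_i\to A_i$, define the regrets
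\[
R^i_j(a)=u_i(j,a_{-i})-u_i(a),\qquad R^i_f(a)=u_i(f(a_i),a_{-i})-u_i(a).
\]

\begin{definition}
Let $x$ be a distribution on $A$. It is an \emph{$\varepsilon$-coarse correlated equilibrium} ($\varepsilon$-CCE) if $\E_{a\sim x}[R^i_j(a)]\leq\varepsilon$ for all $i,j$, and an \emph{$\varepsilon$-correlated equilibrium} ($\varepsilon$-CE) if $\E_{a\sim x}[R^i_f(a)]\leq\varepsilon$ for all $i,f$. It is \emph{$k$-uniform} if it picks uniformly from a list of $k$ profiles, repetitions allowed.
\end{definition}

If $m=1$ or $\varepsilon\geq1$, every distribution is an $\varepsilon$-CE. We therefore assume $m\geq2$ and $0<\varepsilon<1$. We use two classical results.

\medskip\noindent
\textbf{Nash's theorem~\cite{Nash}.} Every finite game has a Nash equilibrium, that is, a product distribution $\sigma=\prod_i\sigma_i$ that is a $0$-CCE.

\medskip\noindent
\textbf{Hoeffding's lemma~\cite{H}.} If $X$ takes values in an interval of length $2$ and $\E X\leq0$, then $\E e^{\lambda X}\leq e^{\lambda^2/2}$ for all $\lambda>0$.

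\medskip
Call a random variable $Z$ \emph{$v$-subgaussian} if $\E e^{\lambda Z}\leq e^{\lambda^2v/2}$ for all $\lambda>0$. In place of the union bound we use its version for expectations (see, e.g., \cite[Section 2.5]{BLM}). If $Z_1,\dots,Z_N$ are $v$-subgaussian and $N\geq2$, then, whatever their dependence,
\begin{equation}\label{eq:max}
\E\max_\ell Z_\ell\leq\sqrt{2v\ln N}.
\end{equation}
Indeed, Jensen's inequality gives $e^{\lambda\E\max_\ell Z_\ell}\leq\sum_\ell\E e^{\lambda Z_\ell}\leq Ne^{\lambda^2v/2}$, and we take $\lambda=\sqrt{(2\ln N)/v}$.

\section{Coarse Correlated Equilibrium}

We begin with deviations to a fixed action. The following is the sampling argument of~\cite[Theorem 1]{BBP13}, stated in expectation.

\begin{proposition}\label{prop:cce}
If $(a(t))_{t\in T}$ are at most $b$ independent samples from a $0$-CCE, then
\[
\E\max_{i,j}\sum_{t\in T}R^i_j(a(t))\leq\sqrt{2b\ln(nm)}.
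\]
\end{proposition}

\begin{proof}
Each of the $nm$ sums has at most $b$ independent terms, which lie in $[-1,1]$ and have nonpositive mean. By Hoeffding's lemma it is $b$-subgaussian. Apply~\eqref{eq:max}.
\end{proof}

\section{Correlated Equilibrium}

To handle switching rules, we reuse the same few samples in new combinations.

\subsection{Shuffling}

Concatenate independent uniformly random permutations of $[b]$, and let $c(1),\dots,c(k)$ be the first $k$ terms. We call this sequence a \emph{deal}. The permutations divide $[k]$ into $\lceil k/b\rceil$ consecutive \emph{rounds}, all of length $b$ except possibly the last. Each $c(t)$ is uniform on $[b]$, and no value occurs twice in a round.

Sums along a deal concentrate like independent sums, by the usual martingale argument for permutations~\cite{Maurey,McD}.

\begin{lemma}\label{lem:deal}
Let $c$ be a deal, let $h_1,\dots,h_k:[b]\to[0,1]$, and put $H=\sum_t h_t(c(t))$. Then $H-\E H$ is $k$-subgaussian.
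\end{lemma}

\begin{proof}
Let $M_t=\E[H\mid c(1),\dots,c(t)]$. Fix $c(1),\dots,c(t-1)$, and let $p,q$ be two possible values of $c(t)$. Exchanging $p$ and $q$ in the current permutation is a bijection from the continuations with $c(t)=p$ to those with $c(t)=q$, and it changes at most two terms of $H$. So, given the past, $M_t-M_{t-1}$ has mean zero and lies in an interval of length $2$. Apply Hoeffding's lemma conditionally to each of the $k$ increments.
\end{proof}

\subsection{Existence}

\begin{theorem}\label{theo:ce}
Let $m\geq2$ and $0<\varepsilon<1$. In any $n$-player $m$-action game with payoffs in $[0,1]$, a $k$-uniform $\varepsilon$-correlated equilibrium exists for every integer
\[
k\geq\frac{160\ln m\,(\ln m+\ln n)}{\varepsilon^4}.
\]
\end{theorem}

\begin{proof}
Let $\sigma=\prod_i\sigma_i$ be a Nash equilibrium, and put $L=\ln(nm)$ and $b=\lceil18L/\varepsilon^2\rceil$. Every player $i$ draws a \emph{deck} of actions $d_i(1),\dots,d_i(b)$ from $\sigma_i$, and a deal $c_i$. All the actions and deals are drawn independently. Define the profiles $a(1),\dots,a(k)$ by
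\[
a_i(t)=d_i(c_i(t)).
\]
We show that, for some outcome, the uniform distribution over these profiles is an $\varepsilon$-CE.

For a player $i$ and a map $g:[b]\to A_i$, let
\[
Z^i_g=\sum_{t=1}^k\Big(u_i\big(g(c_i(t)),a_{-i}(t)\big)-\frac1b\sum_{p=1}^b u_i\big(g(p),a_{-i}(t)\big)\Big).
\]
Given any outcome and any switching rule $f$ of player $i$, take $g=f\circ d_i$. Then
\[
\sum_{t=1}^kR^i_f(a(t))=Z^i_g+\frac1b\sum_{p=1}^b\sum_{t=1}^kR^i_{g(p)}(a(t)).
\]
Splitting the last sum into rounds $T$, we obtain
\begin{equation}\label{eq:split}
\max_{i,f}\sum_{t=1}^kR^i_f(a(t))\leq\max_{i,g}Z^i_g+\sum_T\max_{i,j}\sum_{t\in T}R^i_j(a(t)).
\end{equation}

For the first term on the right, fix one of the $nm^b$ pairs $(i,g)$ and condition on $a_{-i}(1),\dots,a_{-i}(k)$. These are independent of $c_i$, so Lemma~\ref{lem:deal} applies with $h_t(p)=u_i(g(p),a_{-i}(t))$. Thus $Z^i_g$ is $k$-subgaussian conditionally, and hence also unconditionally.

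For the second term, fix a round $T$ and condition on all the deals. No card is used twice in $T$ and $\sigma$ is a product, so $(a(t))_{t\in T}$ are independent samples from $\sigma$.

By~\eqref{eq:max} and Proposition~\ref{prop:cce}, taking expectations in~\eqref{eq:split} now gives
\begin{equation}\label{eq:main}
\E\max_{i,f}\sum_{t=1}^kR^i_f(a(t))\leq\sqrt{2k\ln(nm^b)}+\lceil k/b\rceil\sqrt{2bL}.
\end{equation}
Since $2\ln m\geq1$ and $\varepsilon<1$,
\[
\ln(nm^b)=L+(b-1)\ln m\leq\frac{20L\ln m}{\varepsilon^2}\leq\frac{\varepsilon^2k}{8}.
\]
So the first term in~\eqref{eq:main} is at most $\varepsilon k/2$, and $k\geq8b\ln2\geq2b$. As $\sqrt{2bL}\leq\varepsilon b/3$, the second term is at most $\varepsilon(k+b)/3\leq\varepsilon k/2$. Hence some outcome satisfies $\frac1k\sum_tR^i_f(a(t))\leq\varepsilon$ for all $i$ and $f$.
\end{proof}

Theorem~\ref{theo:ce} covers every $k$ in~\eqref{eq:old}. To see this, put $y=L\ln m/\varepsilon^4\geq(\ln2)^2$. The right side of~\eqref{eq:old} is at least $264y-1\geq160y$.

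The following variant of~\cite[Example 1]{BBP13} shows why the cards are both reused and reshuffled.

\begin{example}\label{ex:pennies}
Take matching pennies with payoffs $1$ and $0$, replace each action by $m/2$ copies ($m$ even), and let $\sigma$ be uniform. In $k$ independent samples from $\sigma$, with probability at least $1-k^2/m$ neither player repeats an action. Each player can then read the whole profile from her own action, so she has a switching rule that always wins. The payoffs sum to $1$, so one of the players gains at least $1/2$. Replaying the decks without reshuffling only repeats $b$ independent samples, and the same argument applies with $b$ in place of $k$.
\end{example}

\section{Discussion}

Compared with the proof in~\cite{BBP13,BBP17}, we dispense with the inequality for products of empirical distributions and with the theorem on approximate Nash equilibria. In return we use Proposition~\ref{prop:cce}, which is the easy coarse case, and we apply Hoeffding's bound to a deal instead of an independent sample. One could also shorten the earlier proof by inserting the convexity argument of~\cite{H,KCJ,BG}. We have not seen this written out for correlated equilibrium. It would remove the $\log(1/\varepsilon)$ term as well, but would keep the intermediate equilibrium. Relative to that variant, our saving is in structure more than in length.

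The bound itself has limited room for improvement. Soleymani et al.~\cite{SJFR} show that some two-player games require support $\Omega(\log^2m/\varepsilon^4)$, provided that $m$ is large and $C\sqrt{\log m}\,m^{-1/8}\leq\varepsilon\leq c$ for absolute constants $C,c>0$. Theorem~\ref{theo:ce} is therefore tight up to a constant for two players in that range. Arieli and Babichenko~\cite{AB} show that, for suitable constant $m$ and $\varepsilon$, a $k$-uniform $\varepsilon$-CE may require $k=\Omega(\log n)$. These two results do not determine how $m$ and $n$ interact, and we do not know the answer to the following.

\medskip\noindent
\textbf{Open Question:} For small fixed $\varepsilon$, does support size $O(\log^2m+\log n)$ always suffice for an $\varepsilon$-CE?

\end{document}
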